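\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opt}{\operatorname{opt}}
\begin{document}

\title{Exact nonconvex TV deblurring in polynomial time for a fixed kernel and a weight proportional to the resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Nonconvex Total Variation (TV) models} preserve edges well, but splitting methods for them are only guaranteed to reach critical points, and global minimization is usually dismissed as NP-hard. We show that the complexity depends on how the regularization weight $\sigma$ grows with the side $N$ of the image. We study the anisotropic TV$^q$ model with $0\le q<1$, which includes the Potts model, for gray levels in $[0,1]$, bounded data and a normalized blur. If the kernel has radius $r$, a global minimizer on $M+1$ equally spaced gray levels can be found in $(NM)^{O(r(1+N/\sigma))}$ operations. This is polynomial when $r$ is fixed and $\sigma$ is at least proportional to $N$, the scaling of the weight that arises when one continuous model is sampled on finer grids. In that regime real gray levels can also be optimized exactly in polynomial time, if $q$ is rational and the inputs are polynomially bounded fractions with a polynomially bounded common denominator. Conversely, for rational $0<q<1$ and $0\le\theta<1$, the problem is NP-hard when $\sigma$ has order $N^\theta$, even without blur. The main tool is a resolution-independent bound on the density of the edges of a minimizer, proved by an entropy argument.
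\end{abstract}

\section{Introduction}
Recovering a sharp picture from a blurred and noisy one is a basic task of imaging. Let $\Omega=\{1,\dots,N\}^2$ be the set of pixels. One observes $f=Ku+e$, where $u$ is the unknown image, $K$ is a known linear blur and $e$ is noise. Total Variation (TV) regularization \cite{ROF} is the classical way to invert this relation. Its nonconvex variants give sharper edges \cite{NNZC,HW}, and lead to the energy
\begin{equation}\label{model}
E(u):=\tfrac12\|Ku-f\|^2+\sigma V(u),\quad V(u):=\sum_{x\sim y}\varphi(u_x-u_y).
\end{equation}
The sum runs over horizontally or vertically adjacent pixels, $\sigma>0$, $\varphi(0)=0$, and $\varphi(t)=|t|^q$ for $t\ne0$. This is the TV$^q$ model for $0<q<1$, and the Potts model for $q=0$.

Sun, Barrio, Rodr\'iguez and Jiang \cite{SBRJ} proposed an inertial Alternating Direction Method of Multipliers (IADMM) for a penalized form of \eqref{model}. They tested it with one $17\times17$ kernel at three resolutions. Their convergence theorem concerns critical points, and other methods \cite{HW,KSW,MRV} are also local. For this model a local guarantee says little about the energy. Take $K=I$, $N$ even, and $f$ the indicator of the left half of $\Omega$. The uniform image $u=1/2$ is a strict local minimizer for every $\sigma>0$, with energy $N^2/8$, while $E(f)=\sigma N$.

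Exact methods are known for Potts denoising of one-dimensional signals \cite{FKLW}, and for pixelwise data terms with convex $\varphi$ \cite{Ish}. They rely on small treewidth or on submodularity, the two main sources of tractability in the survey \cite{LSH}. The model \eqref{model} has neither. In two dimensions Potts minimization is NP-hard, and expansion moves approximate it within a factor two \cite{BVZ,FG}. These moves give recovery guarantees for operators with a restricted isometry property \cite{XF}. There is also an approximation scheme for a maximization form of planar labeling \cite{FLM}.

In this paper we ask whether \eqref{model} stays hard when the same scene is restored at higher and higher resolution. If $u$ samples a fixed piecewise constant picture, the data term grows like $N^2$ and $V(u)$ grows like $N$. To keep their balance, the ratio
\[
\lambda:=N/\sigma
\]
must stay fixed. For gray levels in $[0,1]$, bounded data and a normalized blur, we prove the following.
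\begin{itemize}
\item A global minimizer has $O(s+s^2/\sigma)$ jumps in each $s\times s$ square, however small their heights. The constant depends only on $q$ (Theorem~\ref{th1}).
\item If $\lambda$ is bounded and the kernel has a fixed radius in pixels, an \emph{exact global minimizer} can be found in polynomial time. This holds for polynomially many equally spaced gray levels. It holds for real gray levels when $q$ is rational and the inputs have logarithmic precision (Theorem~\ref{th2}).
\item If $\lambda$ is bounded and the kernel widens with $N$, any inverse polynomial accuracy can be reached in polynomial time for blurs of bounded rank. For a periodic Gaussian of width proportional to $N$, the time is quasi-polynomial (Theorem~\ref{th3}).
\item For rational $0<q<1$ and $0\le\theta<1$, the problem is NP-hard when $\sigma$ has order $N^\theta$ (Theorem~\ref{th4}).
\end{itemize}
To our knowledge, the exact algorithm is new even for Potts denoising. Its exponent is large, so it is a complexity result and not a practical substitute for IADMM.

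Section~\ref{sec2} gathers the tools, and Section~\ref{sec3} describes the algorithm. Section~\ref{sec4} states the main results and the lemmas behind them. Section~\ref{sec5} treats smaller weights, and Section~\ref{sec6} concludes. The proofs are in the Appendixes.

\section{Mathematical tools}\label{sec2}
The gray levels belong to a set $\Gamma$, which is either $[0,1]$ or $\Gamma_M:=\{0,1/M,\dots,1\}$. The energy is lower semicontinuous, so it has a minimizer on $\Gamma^\Omega$. An \emph{edge} is a pair of adjacent pixels, and a \emph{jump} of $u$ is an edge $xy$ with $u_x\ne u_y$. For $R\subset\Omega$, we write $J(R)$ for the number of jumps with both ends in $R$, and $V_R$ for the part of $V$ carried by edges with both ends in $R$. The set of edges with exactly one end in $R$ is $\partial R$. The letter $C$ denotes constants that depend only on $q$. Note that $\varphi$ is subadditive, and concave on $[0,\infty)$.

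\subsection{Random rounding}
Let $Z\subset[0,1]$ be a finite set containing $0$ and $1$. Draw one number $\omega$ uniformly from $(0,1)$. If $z<z'$ are consecutive in $Z$ and $a\in[z,z']$, put $\pi(a)=z'$ when $a-z>\omega(z'-z)$, and $\pi(a)=z$ otherwise. Rounding with a shared threshold is a standard device in metric labeling \cite{KT}. We call $Z$ \emph{$\tau$-separated} if its points are at mutual distance at least $\tau$.

\begin{lemma}\label{round}
If $Z$ is $\tau$-separated, then for all $a,b\in[0,1]$,
\begin{align*}
\EE|\pi(a)-a|&\le2\dist(a,Z),\\
\EE\,\varphi(\pi(a)-\pi(b))&\le\min\{\varphi(a-b),\ \tau^{q-1}|a-b|\}.
\end{align*}
\end{lemma}

\subsection{Known results}
We use the following facts.

\textbf{(F1)} If $A\subset\Omega$ and $|A|\le N^2/2$, then $|\partial A|\ge\sqrt{|A|}$ \cite{BL}.

\textbf{(F2)} A first-order formula over the reals with integer coefficients is equivalent to a quantifier-free one. For a fixed formula with integer parameters, an algebraic solution, if there is a solution, can be computed in time polynomial in the bit size of the parameters \cite{BPR}.

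\textbf{(F3)} Computing the independence number of a planar graph is NP-hard \cite{GJS}.

\textbf{(F4)} A simple planar graph on $n$ vertices has a \emph{visibility drawing} with integer coordinates of size $O(n)$, computable in polynomial time \cite{TT}. The vertices are disjoint horizontal segments. Each edge is a vertical segment that joins its two vertices and meets no other vertex.

\section{The strip dissection algorithm}\label{sec3}
\textbf{Assumption 1:} The absolute row and column sums of $K$ are at most $1$, and $\|f\|_\infty\le2$.
\smallskip

Then $\|K\|_2\le1$ and $\|K^*(Ku-f)\|_\infty\le3$ on $[0,1]^\Omega$. Hence the data term $G(u):=\frac12\|Ku-f\|^2$ satisfies
\begin{equation}\label{lip}
|G(u)-G(u')|\le3\|u-u'\|_1\qquad(u,u'\in[0,1]^\Omega).
\end{equation}

\textbf{Assumption 2:} There is an integer $1\le r<N/2$ such that $K_{xy}=0$ unless both coordinates of $x-y$ lie in $[-r,r]$ modulo $N$.
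\smallskip

The normalized circular blur used in \cite{SBRJ} has $r=8$. Put $w:=2r$. Under Assumption~2, $E$ is a sum of $O(N^2)$ \emph{local terms}, each supported in a cyclic window of side $w+1$. Fixing the image on strips of width $w$ therefore splits the problem into independent parts. The algorithm tries only strips with few jumps.

To allow circular blur, we regard $\Omega$ as a torus. A \emph{box} is a product of two cyclic intervals. When counting the jumps in a box, we include pairs that are adjacent across the border of $\Omega$.

\begin{definition}
Let $D\ge1$ be an integer. An image is \emph{$D$-regular} if, for every $s$, each box with sides at most $s$ contains at most $Ds$ jumps. An assignment of gray levels to a box is \emph{light} if it has at most $2wD$ jumps.
\end{definition}

Let $R$ be a nonempty box with sides at most $N-w$. Its \emph{frame} is the union of eight boxes outside $R$: the four bands of thickness $w$ along its sides, and the four $w\times w$ corners. These boxes may overlap. An assignment to the frame is light if it is light on all eight. A term that meets $R$ is supported in the union of $R$ and its frame.

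A \emph{cut} of $R$ is a strip $S$ of $w$ consecutive full rows or columns of $R$. It leaves two boxes $R_1,R_2$, which may be empty. If both sides of $R$ are at most $w$, the only cut is $S=R$. No term meets both $R_1$ and $R_2$, because they are separated by at least $w$ lines in both cyclic directions. The frame of $R_i$ lies in the union of $S$ and the frame of $R$.

For a light assignment $g$ to the frame of $R$, define
\begin{equation}\label{rec}
T(R,g):=\min_{S,g'}\big\{c(g,g')+T(R_1,g_1)+T(R_2,g_2)\big\}.
\end{equation}
Here $S$ is a cut and $g'$ is a light assignment to $S$. The assignments $g_1,g_2$ that $(g,g')$ induces on the frames of $R_1,R_2$ are required to be light. The number $c(g,g')$ is the sum of the terms that meet $R$ but neither $R_1$ nor $R_2$. An empty box contributes $0$, and a minimum over the empty set is $+\infty$.

\begin{algorithm}[h]
\caption{Strip Dissection for Image Deblurring}\label{algo}
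\begin{algorithmic}
\REQUIRE local terms, gray levels $\Gamma_M$, integer $D$
\FOR{all boxes $R$ with sides at most $N-w$, by increasing area}
\STATE compute $T(R,g)$ from \eqref{rec} for all light $g$
\ENDFOR
\STATE over all boxes $R$ with both sides $N-w$ and all light $g$, minimize $T(R,g)$ plus the terms that do not meet $R$
\STATE return the image given by the minimizing choices
\end{algorithmic}
\end{algorithm}

In the last minimization the frame is the whole complement of $R$, so $g$ determines the added terms.

Recursions over cuts with few crossings go back to the approximation schemes of Arora \cite{Arora} and Mitchell \cite{Mitchell}. There, an optimal solution is modified at a small cost until it admits such cuts. Here the minimizer already admits them, and this is why the algorithm is exact.

\section{Global optimality analysis}\label{sec4}
We first state the theorems and outline the argument, and then list the lemmas. Throughout this section $0\le q<1$ and Assumption~1 holds.

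\subsection{Main results}
\begin{theorem}[Density of jumps]\label{th1}
There is a constant $C_0$, depending only on $q$, such that every minimizer of $E$ on $\Gamma^\Omega$ satisfies
\[
J(R)\le C_0\,s\,(1+s/\sigma)
\]
for every rectangle $R\subset\Omega$ with sides at most $s$.
\end{theorem}
\smallskip

Below, an \emph{operation} is an arithmetic operation, a rounding, a comparison or an evaluation of $\varphi$.

\begin{theorem}[Exact global minimization]\label{th2}
Let Assumption~2 hold, and put $D=\lceil4C_0(1+\lambda)\rceil+2$.

(a) Algorithm~\ref{algo} returns a global minimizer of $E$ on $\Gamma_M^\Omega$ in $(NM)^{Cr(1+\lambda)}$ operations.

(b) If $M\ge3N^2/\varepsilon$, the energy of this image is within $\varepsilon$ of the minimum on $[0,1]^\Omega$.

(c) Fix a rational $q$, the radius $r$ and an upper bound on $\lambda$. Let $\sigma$ and the entries of $K$ and $f$ be multiples of $1/H$ for an integer $H$, with $\sigma\le NH$. Then an exact global minimizer on $[0,1]^\Omega$, with algebraic entries, can be computed in $(NH)^{O(1)}$ bit operations.

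(d) Suppose that $q>0$, that $K$ is nonnegative with row sums $1$, that $f\in[0,1]^\Omega$, and that $\sigma\ge6(2r+1)^2/q$. Then (b) and (c) also hold for the unconstrained problem on $\mathbb R^\Omega$.
\end{theorem}
\smallskip

Part (d) concerns the original model of \cite[Eq.~(3)]{SBRJ}, with no penalization and no constraint. For fixed $r$ and $\lambda$, its condition on $\sigma$ holds for all large $N$.

A kernel of fixed radius shrinks relative to the image as $N$ grows. The next result does not use Assumption~2.

\begin{theorem}[Wide kernels]\label{th3}
Let $0<\varepsilon<1$, and let $K$ have $d$ singular values above $\sqrt\varepsilon/(2N)$. Given a singular value decomposition of $K$, an image with energy within $\varepsilon$ of the minimum on $[0,1]^\Omega$ can be computed in $(N/\varepsilon)^{C(1+\lambda+d)}$ operations.

For bounded $\lambda$, this is polynomial in $N/\varepsilon$ if $K$ has bounded rank. It is $(N/\varepsilon)^{O(\log(N/\varepsilon))}$ if $K$ is the periodic Gaussian blur with standard deviation $\kappa N$, for fixed $\kappa>0$.
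\end{theorem}
\smallskip

The argument has three steps.

\textbf{I}. We round the minimizer inside a rectangle to a net of mesh $\tau$. By concavity, this saves a fixed fraction of the cost of the jumps of height about $\tau$. The price is paid on the boundary and in the data term. So each dyadic range of heights holds few jumps.

\textbf{II}. We sum over all ranges. This is the main difficulty, and it is absent for $q=0$, where the bound is the usual density estimate for free discontinuities \cite{AFP}. With uniform nets each range costs a full perimeter. The sum then has a factor $\log M$ on $\Gamma_M$, and diverges on $[0,1]$. We adapt the nets to the gray levels on the boundary, so that the total price is the perimeter times their \emph{entropy}. On a well chosen boundary, this entropy is at most logarithmic in the jump density of a larger square. The resulting inequality bounds the density.

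\textbf{III}. A box with longer side $s$ has at most $Ds$ jumps and about $s/w$ disjoint cuts. One cut is therefore light, and Algorithm~\ref{algo} can follow the minimizer through the whole recursion.

\subsection{Technical lemmas}
The first lemma builds the nets. It adapts the random ordering of Calinescu, Karloff and Rabani \cite{CKR} and the telescoping sum of Fakcharoenphol, Rao and Talwar \cite{FRT}.

\begin{lemma}\label{nets}
Let $q>0$, and let $\mu$ be a finitely supported probability measure on $\Gamma$. For each $j\ge0$ there is a random maximal $2^{-j}$-separated subset $Z_j$ of $\Gamma$, containing $0$ and $1$, such that
\[
\sum_{j\ge0}\EE\big(2^j\dist(a,Z_j)\big)^q\le C\Big(1+\log\frac1{\mu(a)}\Big)
\]
whenever $\mu(a)>0$.
\end{lemma}

\begin{lemma}\label{entropy}
Let $u$ minimize $E$ on $\Gamma^\Omega$, and let $R\subset\Omega$. If $u$ takes at most $m\ge1$ values at the inner ends of the edges of $\partial R$, then
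\[
J(R)\le C|\partial R|(1+\log m)+C|R|/\sigma .
\]
\end{lemma}

\begin{lemma}\label{dp}
Applied to any sum $\widetilde E$ of $O(N^2)$ local terms, Algorithm~\ref{algo} uses $(NM)^{O(rD)}$ operations and evaluations of terms. Its output $\bar u$ satisfies $\widetilde E(\bar u)\le\widetilde E(u)$ for every $D$-regular $u\in\Gamma_M^\Omega$.
\end{lemma}
\smallskip

The last two lemmas serve only for parts (c) and (d) of Theorem~\ref{th2}. The first uses a second variation as in \cite{Nik} when $q>0$, and region merging as in \cite{KLM} when $q=0$.

\begin{lemma}\label{few}
If $u\in\Gamma_M^\Omega$ has energy within $1/(2M^2)$ of the minimum on $\Gamma_M^\Omega$, then $u$ takes at most $C(1+\lambda^2)$ values.
\end{lemma}

\begin{lemma}\label{clip}
Under the hypotheses of Theorem~\ref{th2}(d), clipping an image $u\in\mathbb R^\Omega$ to $[0,1]$ does not increase $E$.
\end{lemma}

\begin{remark}
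Theorem~\ref{th1} uses the data term only through \eqref{lip}. Parts (a) and (b) of Theorem~\ref{th2} need in addition that it is a sum of local terms. So these results also cover $\ell^1$ fidelities and Lipschitz nonconvex fidelities.
\end{remark}

\section{Hardness for smaller weights}\label{sec5}
The growth $\sigma\gtrsim N$ cannot be replaced by a smaller power of $N$ unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Hardness]\label{th4}
Fix rational numbers $0<q<1$ and $0\le\theta<1$. There is $\sigma_0>0$ such that computing the minimum of $E$ on $[0,1]^\Omega$ within $N^{-2}$ is NP-hard. This holds even if $K=I$, $\sigma_0N^\theta\le\sigma\le2\sigma_0N^\theta$, and $f\in[0,2]^\Omega$ has a common denominator polynomial in $N$.
\end{theorem}
\smallskip

The reduction passes through a planar problem of $0$-extension type \cite{Kar}, which is then drawn in the image at a very low contrast.

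\begin{remark}
A formal discretization of $\int|\nabla u|^q$ gives a weight of order $N^q$, which is in the hard range. Discretizing the integral of $|u^+-u^-|^q$ along the jump set gives a weight of order $N$, which is in the tractable range.
\end{remark}

\section{Conclusion}\label{sec6}
For a fixed normalized kernel, bounded data and polynomially many gray levels, the anisotropic TV$^q$ and Potts models can be minimized exactly in polynomial time once the weight is proportional to the resolution. For rational $0<q<1$, every smaller nonnegative rational power of $N$ gives an NP-hard problem. We do not know whether the exponent must grow with $\lambda$, or whether wide Gaussian kernels admit a polynomial bound. General wide kernels and the isotropic model are not covered by the algorithm.

\section*{Appendix A: proof of Lemma \ref{round}}
For $a\in[z,z']$ we have $\EE\pi(a)=a$ and
\[
\EE|\pi(a)-a|=\frac{2(a-z)(z'-a)}{z'-z}\le2\dist(a,Z).
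\]
The map $\pi$ is nondecreasing, so $\Delta:=|\pi(a)-\pi(b)|$ has mean $|a-b|$. Jensen's inequality gives $\EE\varphi(\Delta)\le\varphi(a-b)$. Since $\Delta=0$ or $\Delta\ge\tau$, we also have $\varphi(\Delta)\le\tau^{q-1}\Delta$.

\section*{Appendix B: proof of Lemma \ref{nets}}
Write $\tau_j=2^{-j}$. Draw an infinite sequence of independent samples from $\mu$. Start from $\{0,1\}$, and keep each sample that is at distance at least $\tau_j$ from all points kept so far. Then extend the set to a maximal $\tau_j$-separated subset $Z_j$ of $\Gamma$.

Fix $a$ with $\mu(a)>0$. Put $d_j=\dist(a,Z_j)$ and $\ell=\min\{a,1-a\}$. Then $d_j\le\ell$, and $d_j<\tau_j$ by maximality. The indices with $2\tau_j>\ell$ contribute at most $\sum_{2\tau_j>\ell}(\ell/\tau_j)^q\le C$.

Now let $2\tau_j\le\ell$. Put $p_l=\mu([a-\tau_l,a+\tau_l])$ for $l\ge-1$, and let $i\ge1$. Consider the first sample within distance $2\tau_j$ of $a$. With probability $p_{j+i}/p_{j-1}$ it lies within $\tau_{j+i}$ of $a$. In that case it is at distance at least $\tau_j$ from $0$, from $1$ and from all earlier samples, so it is kept. Therefore
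\[
\mathbb P(d_j>\tau_{j+i})\le1-\frac{p_{j+i}}{p_{j-1}}\le\log\frac{p_{j-1}}{p_{j+i}}.
\]
Because $d_j<\tau_j$,
\[
(d_j/\tau_j)^q\le\sum_{i\ge1}2^{-(i-1)q}\,\mathbf 1\{d_j>\tau_{j+i}\}.
\]
The sequence $p_l$ decreases from $p_{-1}=1$ to $\mu(a)$. Each increment $\log(p_{l-1}/p_l)$ occurs at most $i+1$ times in $\sum_{j\ge0}\log(p_{j-1}/p_{j+i})$. So the remaining indices contribute at most
\[
\sum_{i\ge1}(i+1)2^{-(i-1)q}\log\frac1{\mu(a)}\le C\log\frac1{\mu(a)}.
\]

\section*{Appendix C: proof of Lemma \ref{entropy}}
Compare $u$ with the image that equals $0$ on $R$ and $u$ elsewhere. By \eqref{lip},
\[
V_R(u)\le|\partial R|+3|R|/\sigma.
\]
For $q=0$ this proves the lemma. For $q>0$ it bounds the number of jumps of height above $1/2$ by $2|\partial R|+6|R|/\sigma$.

Let $\mu$ be the law of the value of $u$ at the inner end of a uniformly chosen edge of $\partial R$. If $\partial R$ is empty, take any point mass. Fix $j\ge0$ and put $\tau=2^{-j}$. Let $J_j$ count the jumps in $R$ with height in $(\tau/4,\tau/2]$. Take $Z_j$ from Lemma~\ref{nets}, and let $\pi$ round to $Z_j$ with an independent threshold. Compare $u$ with the image in $\Gamma^\Omega$ that equals $\pi(u_x)$ on $R$ and $u_x$ elsewhere. Conditionally on $Z_j$, Lemma~\ref{round} gives the following bounds in expectation.
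\begin{itemize}
\item No edge inside $R$ becomes more expensive.
\item An edge of height $t$ counted by $J_j$ saves at least $t^q-\tau^{q-1}t\ge(1-2^{q-1})t^q\ge c\tau^q$ in $V$, where $c=(1-2^{q-1})/4$.
\item An edge of $\partial R$ with inner end $x$ adds at most $\EE\varphi(\pi(u_x)-u_x)\le2\dist(u_x,Z_j)^q$ to $V$, by subadditivity and Jensen's inequality.
\item The data term grows by at most $6\tau|R|$, because $\dist(\cdot,Z_j)<\tau$ on $\Gamma$.
\end{itemize}
The expected change of $E$ is nonnegative. Dividing by $\sigma\tau^q$ and averaging over $Z_j$, we get
\begin{align*}
cJ_j\le{}&2|\partial R|\sum_a\mu(a)\,\EE\big(2^j\dist(a,Z_j)\big)^q\\
&+6\cdot2^{-j(1-q)}|R|/\sigma .
\end{align*}
Sum over $j\ge0$ and apply Lemma~\ref{nets}. The claim follows from $\sum_a\mu(a)\log(1/\mu(a))\le\log m$.

\section*{Appendix D: proof of Theorem \ref{th1}}
For an integer $s\ge1$, let $\rho(s)$ be the maximum of $J(\Omega\cap Q)/s$ over all $s\times s$ squares $Q\subset\mathbb Z^2$. Fix such a square $Q=Q_0$, and let $Q_t$ be $Q$ enlarged by $t$ pixels on every side.

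The rings $Q_t\setminus Q_{t-1}$, $1\le t\le s$, are disjoint and lie in a square of side $3s$. Hence one of them contains at most $3\rho(3s)$ jumps. Its intersection with $\Omega$ is a union of at most four straight paths, so $u$ takes at most $4+3\rho(3s)$ values on it.

For this $t$, put $R=\Omega\cap Q_t$. The ring contains all inner ends of $\partial R$. Moreover $|\partial R|\le12s$ and $|R|\le9s^2$. Lemma~\ref{entropy} gives
\begin{align*}
\rho(s)&\le C(1+s/\sigma)+C\log\big(4+3\rho(3s)\big)\\
&\le C'(1+s/\sigma)+\tfrac16\rho(3s),
\end{align*}
where $C'$ depends only on $q$. The number $X=\sup_s\rho(s)/(1+s/\sigma)$ is finite, because $\Omega$ has finitely many edges. Since $\rho(3s)\le3X(1+s/\sigma)$, we obtain $X\le C'+X/2$. The theorem holds with $C_0=2C'$.

\section*{Appendix E: proof of Lemma \ref{dp}}
Put $k=2wD$. Traverse a box row by row in alternating directions. A light assignment is determined by its first value and by at most $k$ changes along this path. So the light assignments can be listed from $L:=(N^2(M+1))^{k+1}$ candidates, and those of a frame from $L^8$ candidates. There are at most $N^4$ boxes, each with at most $2N$ cuts. The total work is $L^9N^{O(1)}=(NM)^{O(rD)}$.

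The terms that meet $R$ fall into the three disjoint classes used in \eqref{rec}. By induction on the area, a finite value $T(R,g)$ is the sum of these terms for an actual assignment to $R$. Thus the final value of the algorithm is $\widetilde E(\bar u)$.

Let $u$ be $D$-regular. We claim that if the restriction $g$ of $u$ to the frame of $R$ is light, then $T(R,g)$ is at most the sum of the terms that meet $R$, evaluated at $u$. Let $s$ be the longer side of $R$. If $s\le w$, then $u$ is light on $S=R$, and the claim holds. Otherwise $R$ has $\lfloor s/w\rfloor\ge s/(2w)$ disjoint cuts and at most $Ds$ jumps, so $u$ is light on some cut $S$. Each band of $R_i$ is either $S$ or part of a band of $R$. Each corner has at most $Dw$ jumps by regularity. Hence $u$ is light on the new frames, and the claim follows by induction.

The same averaging on the whole torus gives $w$ consecutive columns and $w$ consecutive rows on each of which $u$ has at most $k$ jumps. Their complement is a box with both sides $N-w$, and $u$ is light on its frame. The claim for this box gives $\widetilde E(\bar u)\le\widetilde E(u)$.

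\section*{Appendix F: proof of Lemma \ref{few}}
Let $q>0$ and $h=1/M$. Let $A=\{x:u_x=a\}$ be nonempty, with $0<a<1$. Both images $u\pm h\mathbf 1_A$ lie in $\Gamma_M^\Omega$. An edge of $\partial A$ has a height $t$ with $h\le t\le1-h$. The function $t^q+q(1-q)t^2/2$ is concave on $[0,1]$, so
\[
(t+h)^q+(t-h)^q-2t^q\le-q(1-q)h^2 .
\]
Using $\|K\mathbf 1_A\|^2\le|A|$, we find
\begin{align*}
-h^2&\le E(u+h\mathbf 1_A)+E(u-h\mathbf 1_A)-2E(u)\\
&\le h^2\big(|A|-\sigma q(1-q)|\partial A|\big).
\end{align*}
Thus $\sigma q(1-q)|\partial A|\le2|A|$. By (F1), either $|A|>N^2/2$ or $|A|\ge(\sigma q(1-q)/2)^2$. The level sets are disjoint, which gives the bound.

Let $q=0$, and call the connected components of the level sets \emph{regions}. Giving a region $A$ the value of an adjacent region removes the jumps between them and creates none. By \eqref{lip}, the two regions are joined by at most $4|A|/\sigma$ edges. The adjacency graph of the regions is planar, so at least half of them have at most $11$ neighbors. These satisfy $\sigma|\partial A|\le44|A|$. By (F1), all but at most one of them have area at least $(\sigma/44)^2$. So there are at most $2+2(44\lambda)^2$ regions.

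\section*{Appendix G: proof of Lemma \ref{clip}}
Let $v$ be $u$ clipped to $[0,1]$, and let $z$ be $u-v$ clipped to $[-1,1]$. Put $W=\sum_{x\sim y}|z_x-z_y|$. Both $v_x$ and $u_x-v_x$ are nondecreasing functions of $u_x$. Hence
\[
|u_x-u_y|\ge|v_x-v_y|+|z_x-z_y|,
\]
and the right side is at most $3$. Since $\varphi'\ge q/3$ on $(0,3]$, we get $V(u)-V(v)\ge qW/3$.

Let $o_x$ be the oscillation of $z$ on the cyclic window of radius $r$ around $x$. We claim that
\begin{equation}\label{osc}
((Kv)_x-f_x)^2-((Ku)_x-f_x)^2\le2o_x .
\end{equation}
If $z>0$ on the whole window, then $f_x\le1=(Kv)_x\le(Ku)_x$, and the left side is not positive. The case $z<0$ is symmetric. Otherwise $|z|\le o_x$ on the window. Note that $|(Kv)_x-f_x|\le1$, which proves \eqref{osc} when $o_x\ge1$. When $o_x<1$ we have $u-v=z$ on the window. Then $|(Ku)_x-(Kv)_x|\le o_x$, and \eqref{osc} follows again.

The number $o_x$ is at most the sum of the differences $|z_y-z_{y'}|$ over adjacent pairs in the window. Each pair lies in at most $(2r+1)^2$ windows. A difference across the border of $\Omega$ is at most the variation along its row or column. Therefore
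\[
G(v)-G(u)\le\sum_xo_x\le2(2r+1)^2W\le\sigma qW/3 ,
\]
and $E(v)\le E(u)$.

\section*{Appendix H: proof of Theorem \ref{th2}}
(a) A box with sides at most $s\le N$ consists of at most four rectangles of $\Omega$, and contains at most $2s$ pairs adjacent across the border. By Theorem~\ref{th1}, every minimizer is $D$-regular. Apply Lemma~\ref{dp}.

(b) Round a minimizer on $[0,1]^\Omega$ with $Z=\Gamma_M$. By Lemma~\ref{round} and \eqref{lip},
\begin{equation}\label{quant}
\min_{\Gamma_M^\Omega}E\le E^*+3N^2/M,\qquad E^*:=\min_{[0,1]^\Omega}E .
\end{equation}

(c) Let $m$ be the bound of Lemma~\ref{few}, which is now a constant. For a partition $\mathcal P$ of $\Omega$ into $m$ possibly empty sets, let $e(\mathcal P)$ be the minimum of $E$ over images in $[0,1]^\Omega$ that are constant on each set. There are finitely many partitions. Lemma~\ref{few} and \eqref{quant}, with $M\to\infty$, show that $\min_{\mathcal P}e(\mathcal P)=E^*$.

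In terms of the values $a\in[0,1]^m$ on the sets, $2H^2E$ is a quadratic polynomial plus a linear combination of the $\varphi(a_i-a_l)$. The coefficients form an integer vector $p$ with entries of size $(NH)^{O(1)}$. As $q$ is rational, $2H^2e(\mathcal P)=F(p)$ for a function $F$ defined by a fixed first-order formula.

By (F2), the relation $y=F(p)-F(p')$ is described by the signs of finitely many fixed integer polynomials in $(p,p',y)$. For given $p,p'$ it has exactly one solution $y$. So $y$ is a root of one of these polynomials that does not vanish identically in $y$, since otherwise all signs would be constant near $y$. For integer $p,p'$, the coefficients of that polynomial are integers of size $(NH)^{O(1)}$. Cauchy's bound on nonzero roots gives a constant $c$ such that
\begin{equation}\label{gap}
e(\mathcal P)=E^*\quad\text{or}\quad e(\mathcal P)\ge E^*+(NH)^{-c}.
\end{equation}

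Take the least integer $M>4N^2(NH)^c$. Replace the values of $\varphi$ by binary fractions with error at most $1/(8\sigma N^2M^2)$. This changes $E$ by at most $1/(4M^2)$. Run Algorithm~\ref{algo} on the modified energy in exact rational arithmetic. A minimizer of $E$ is $D$-regular, so by Lemma~\ref{dp} the output $\bar u$ has energy within $1/(2M^2)$ of the minimum on $\Gamma_M^\Omega$. By Lemma~\ref{few}, its level sets form a partition $\mathcal P$ as above. Moreover $e(\mathcal P)\le E(\bar u)\le E^*+4N^2/M$, so \eqref{gap} gives $e(\mathcal P)=E^*$. The $m$ optimal values for $\mathcal P$ are then computed by (F2).

(d) By Lemma~\ref{clip}, $E^*$ is also the minimum on $\mathbb R^\Omega$.

\section*{Appendix I: proof of Theorem \ref{th3}}
Take $M=\lceil12N^2/\varepsilon\rceil$, so that the loss in \eqref{quant} is at most $\varepsilon/4$. For $N=2$ we enumerate $\Gamma_M^\Omega$, so let $N\ge3$. Let the rows of $A$ be the first $d$ right singular vectors of $K$, multiplied by their singular values. On $[0,1]^\Omega$ we have $0\le\|Ku\|^2-\|Au\|^2\le\varepsilon/4$.

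Round the entries of $A$ to multiples of $1/H$, where $H=\lceil12N^5/\varepsilon\rceil$, and call the result $\widetilde A$. Each of the $d\le N^2$ coordinates of $Au$ has size at most $N$ and changes by at most $N^2/H$. So $\|Au\|^2$ changes by at most $3N^5/H\le\varepsilon/4$. It follows that
\[
\widetilde E(u)=\tfrac12\|\widetilde Au\|^2-\langle K^*f,u\rangle+\tfrac12\|f\|^2+\sigma V(u)
\]
differs from $E(u)$ by at most $\varepsilon/4$.

Apart from its first term, $\widetilde E$ is local with $r=1$. Give the table $T$ a third argument, which prescribes the vector $\widetilde A(u\mathbf 1_R)$. It takes at most $(2N^2HM+1)^d$ values. In \eqref{rec}, also minimize over the vectors of $R_1$ and $R_2$, and require that they add up with the vector of $S$ to the prescribed one. In the last step $\widetilde Au$ is known, and we add $\frac12\|\widetilde Au\|^2$.

Both inductions of Appendix~E apply, with the vectors of the regular image as third arguments. A minimizer of $E$ on $\Gamma_M^\Omega$ is $D$-regular with $D\le C(1+\lambda)$, by Theorem~\ref{th1}. So the output has energy at most $E^*+3\varepsilon/4$, and the work is as stated.

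Finally, consider the periodized Gaussian, sampled on $\Omega$ and normalized to unit mass. By Poisson summation, its eigenvalue at the integer frequency $\xi\in(-N/2,N/2]^2$ is positive and at most
\[
\sum_{n\in\mathbb Z^2}e^{-2\pi^2\kappa^2|\xi+Nn|^2}\le e^{-\pi^2\kappa^2|\xi|^2}\sum_{n\in\mathbb Z^2}e^{-\pi^2\kappa^2|n|^2}.
\]
Hence $d=O(\log(N/\varepsilon))$.

\section*{Appendix J: proof of Theorem \ref{th4}}
\emph{Step 1: a planar problem.} Consider a planar multigraph in which some vertices, called terminals, have prescribed values in $\{0,1,2\}$. Let $\opt$ be the minimum of $\sum_{ab}\varphi(y_a-y_b)$, summed over the edges, over real values at the other vertices. Clipping to $[0,2]$ and a rescaled Lemma~\ref{round} show that values in $\{0,1,2\}$ suffice. We prove that computing $\opt$ within $1$ is NP-hard.

First allow nonnegative real edge weights. Put $\gamma=2^q\in(1,2)$. Join a vertex to three new terminals with values $0,1,2$, using a weight vector $p$. This adds to its three labels the cost vector
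\[
\begin{pmatrix}0&1&\gamma\\1&0&1\\\gamma&1&0\end{pmatrix}p .
\]
The matrix is invertible, and it maps the positive vector $(1,2-\gamma,1)$ to $(2,2,2)$. So any unary cost can be realized, up to a known constant, with nonnegative weights of comparable size. In particular, a polynomially large cost forbids a label.

Given a planar graph, restrict each vertex $i$ to a value $X_i\in\{0,1\}$. Subdivide each edge $il$ by two vertices, restricted in this order to the values $1+Y$ and $2Y'$, with $Y,Y'\in\{0,1\}$. Up to unary terms, the three new edges cost $(2-\gamma)X_iY-\gamma YY'-\gamma Y'X_l$. Adding unary costs turns this into
\[
\beta\mathbf 1\{X_i=Y\}+\tfrac\gamma2\mathbf 1\{Y\ne Y'\}+\tfrac\gamma2\mathbf 1\{Y'\ne X_l\},
\]
where $0<\beta:=1-\gamma/2<\gamma/2$. The minimum over $Y,Y'$ is $\beta\mathbf 1\{X_i=X_l\}$. With further unary costs the objective becomes a known constant plus
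\[
\beta\Big(2\sum_{il}X_iX_l-\sum_iX_i\Big).
\]
The minimum of the bracket is minus the independence number. Now multiply all weights by a large polynomial, round them to integers, and replace them by parallel edges. Rounding changes the optimum by $O(1)$ per weighted edge. The claim follows from (F3).

\emph{Step 2: the drawing.} Let the multigraph have at most $n$ vertices and at most $n$ edges. Take a visibility drawing (F4) of the underlying simple graph. Let $B\ge2n$ be an integer, to be chosen polynomial in $n$.

A vertex segment $[i_1,i_2]\times\{j\}$ becomes the rectangle with columns $3Bi_1,\dots,3Bi_2+B$ and first row $3Bj$. It has $B$ rows for a terminal and $n$ rows otherwise. The $l$th edge, drawn at abscissa $i$, becomes a vertical wire of width one in column $3Bi+2l$, joining its two rectangles. The wires lie in distinct nonadjacent columns, and each touches only its own two rectangles.

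Call the union $\mathcal F$ of the rectangles and wires the foreground. It fits in a grid with $B\le N=O(nB)$, whose other pixels form the background. Each terminal rectangle has at least $B^2$ pixels. The rest of $\mathcal F$ has $O(n^3B)$ pixels.

\emph{Step 3: the data.} Define $h$ by $h^{2-q}=B^{-3/2}$, with $B$ large enough that $h\le1/8$. Put $t_x=1/2+hy_a$ on the rectangle of a terminal with value $y_a$, and $t_x=1/2$ on the rest of $\mathcal F$.

There is an integer $C_1\ge2$, depending only on $q$, such that for $a,b\in[0,1]$ and $t\in[1/2,3/4]$,
\begin{align}\label{taylor}
|b-a|^q\ge{}&(1-t)^q-q(1-t)^{q-1}(a-t)\nonumber\\
&-C_1(a-t)^2-C_1(1-b).
\end{align}
If $|a-t|$ and $1-b$ are at most $1/16$, this follows from Taylor's formula. Otherwise the right side is negative for large $C_1$.

Set $\sigma=\sigma_0:=1/(16C_1)$, and $f=2$ on the background. For $x\in\mathcal F$ with $n_x$ background neighbors, set
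\[
f_x=t_x-\sigma n_xq(1-t_x)^{q-1}\in[0,1].
\]
Let $E_0$ be half the number of background pixels plus
\[
\sum_{x\in\mathcal F}\Big(\tfrac12(t_x-f_x)^2+\sigma n_x(1-t_x)^q\Big),
\]
and put $P(u)=\sum_{x\in\mathcal F}(u_x-t_x)^2$.

Apply \eqref{taylor} to the edges of $\partial\mathcal F$, and use $\frac12(b-2)^2\ge\frac12+(1-b)$ on the background. The terms linear in $u_x-t_x$ cancel, so
\begin{equation}\label{lower}
E(u)\ge E_0+\tfrac14P(u)+\sigma V_{\mathcal F}(u)\qquad(u\in[0,1]^\Omega).
\end{equation}
If $u=1$ on the background, concavity gives $E(u)\le E_0+\frac12P(u)+\sigma V_{\mathcal F}(u)$.

\emph{Step 4: comparison of the optima.} Take an optimal labeling $y$ with values in $\{0,1,2\}$. Give the rectangle of each vertex $a$ the value $1/2+hy_a$, each wire the value of its lower rectangle, and the background the value $1$. Since $Bh^2=B^{-1/2}h^q$,
\begin{equation}\label{upper}
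E^*-E_0\le\sigma h^q\big(\opt+Cn^3B^{-1/2}\big).
\end{equation}

Conversely, let $u$ minimize $E$. As $\opt\le2n$, \eqref{lower} and \eqref{upper} give $P(u)\le Cn^3h^q$. Choose a uniformly random pixel $z_a$ in each rectangle. For an edge $ab$, walk from $z_a$ along its row to the column of the wire, then along this column to the row of $z_b$, and then to $z_b$. A vertical grid edge lies on at most one walk. A horizontal one lies on at most $n$ walks, and only with probability at most $1/n$. By subadditivity,
\[
\EE\sum_{ab}\varphi(u_{z_a}-u_{z_b})\le V_{\mathcal F}(u).
\]
For a terminal $a$, Jensen's inequality gives
\[
\EE\varphi(u_{z_a}-t_{z_a})\le\big(P(u)/B^2\big)^{q/2}\le Ch^q\big(n^3B^{-1/2}\big)^{q/2}.
\]
Label each nonterminal vertex by $(u_{z_a}-1/2)/h$, and give the terminals their prescribed values. This labeling costs at least $\opt$. With \eqref{lower} we obtain
\[
E^*-E_0\ge\sigma h^q\Big(\opt-Cn\big(n^3B^{-1/2}\big)^{q/2}\Big).
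\]
For a large enough polynomial $B$, the number $(E^*-E_0)/(\sigma h^q)$ is therefore within $1/4$ of $\opt$.

Round $f$ to multiples of $N^{-4}$, which changes $E$ by at most $2N^{-2}$. Since $h^q\ge B^{-3/2}$ and $N\ge B$, we have $3N^{-2}\le\sigma h^q/4$ for large $B$. The numbers $E_0$ and $h^q$ can be computed to any polynomial precision. So an estimate of the minimum within $N^{-2}$ gives $\opt$ within $1$. This proves the case $\theta=0$.

\emph{Step 5: larger weights.} Replace each pixel by a $b\times b$ block with the same datum, and $\sigma_0$ by $b\sigma_0$. The new minimum is exactly $b^2E^*$. Indeed, enlarging an image multiplies its energy by $b^2$. Conversely, keep every $b$th row and column of a fine image, with uniformly random offsets. In expectation this divides the data term by $b^2$, and by subadditivity it divides $V$ by at least $b$.

With $b=\lceil N^{\theta/(1-\theta)}\rceil$, the new weight lies between $\sigma_0(bN)^\theta$ and $2\sigma_0(bN)^\theta$, and the new side $bN$ is polynomial in $n$. This completes the proof.

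\begin{thebibliography}{99}
\bibitem{ROF} L. Rudin, S. Osher, and E. Fatemi, ``Nonlinear total variation based noise removal algorithms,'' \emph{Physica D}, vol.~60, 1992.
\bibitem{NNZC} M. Nikolova, M. K. Ng, S. Zhang, and W.-K. Ching, ``Efficient reconstruction of piecewise constant images using nonsmooth nonconvex minimization,'' \emph{SIAM J. Imaging Sci.}, vol.~1, 2008.
\bibitem{HW} M. Hinterm\"uller and T. Wu, ``Nonconvex TV$^q$-models in image restoration: Analysis and a trust-region regularization-based superlinearly convergent solver,'' \emph{SIAM J. Imaging Sci.}, vol.~6, 2013.
\bibitem{SBRJ} T. Sun, R. Barrio, M. Rodr\'iguez, and H. Jiang, ``Inertial nonconvex alternating minimizations for the image deblurring,'' arXiv:1907.12945, 2019.
\bibitem{KSW} L. Kiefer, M. Storath, and A. Weinmann, ``Iterative Potts minimization for the recovery of signals with discontinuities from indirect measurements: the multivariate case,'' arXiv:1812.00862, 2018.
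\bibitem{MRV} P. Merino, D. Riera, and D. Villac\'is, ``DC optimization for quasinormed total variation image reconstruction,'' arXiv:2611.36587, 2026.
\bibitem{FKLW} F. Friedrich, A. Kempe, V. Liebscher, and G. Winkler, ``Complexity penalized M-estimation: Fast computation,'' \emph{J. Comput. Graph. Statist.}, vol.~17, 2008.
\bibitem{Ish} H. Ishikawa, ``Exact optimization for Markov random fields with convex priors,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~25, 2003.
\bibitem{LSH} M. Li, A. Shekhovtsov, and D. Huber, ``Complexity of discrete energy minimization problems,'' arXiv:1607.08905, 2016.
\bibitem{BVZ} Y. Boykov, O. Veksler, and R. Zabih, ``Fast approximate energy minimization via graph cuts,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~23, 2001.
\bibitem{FG} Z. Fan and L. Guan, ``Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs,'' arXiv:1703.01421, 2017.
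\bibitem{XF} S. Xu and Z. Fan, ``Iterative alpha expansion for estimating gradient-sparse signals from linear measurements,'' arXiv:1905.06097, 2019.
\bibitem{FLM} E. Fox-Epstein, R. Levin, and D. Meierfrankenfeld, ``PTAS for MAP assignment on pairwise Markov random fields in planar graphs,'' arXiv:1504.01311, 2015.
\bibitem{KT} J. Kleinberg and \'E. Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49, 2002.
\bibitem{BL} B. Bollob\'as and I. Leader, ``Edge-isoperimetric inequalities in the grid,'' \emph{Combinatorica}, vol.~11, 1991.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{GJS} M. Garey, D. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.
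\bibitem{TT} R. Tamassia and I. Tollis, ``A unified approach to visibility representations of planar graphs,'' \emph{Discrete Comput. Geom.}, vol.~1, 1986.
\bibitem{Arora} S. Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{Mitchell} J. S. B. Mitchell, ``Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems,'' \emph{SIAM J. Comput.}, vol.~28, 1999.
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford Univ. Press, 2000.
\bibitem{CKR} G. Calinescu, H. Karloff, and Y. Rabani, ``Approximation algorithms for the 0-extension problem,'' in \emph{Proc. SODA}, 2001.
\bibitem{FRT} J. Fakcharoenphol, S. Rao, and K. Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. System Sci.}, vol.~69, 2004.
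\bibitem{Nik} M. Nikolova, ``Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares,'' \emph{Multiscale Model. Simul.}, vol.~4, 2005.
\bibitem{KLM} G. Koepfler, C. Lopez, and J.-M. Morel, ``A multiscale algorithm for image segmentation by variational method,'' \emph{SIAM J. Numer. Anal.}, vol.~31, 1994.
\bibitem{Kar} A. Karzanov, ``Minimum 0-extensions of graph metrics,'' \emph{European J. Combin.}, vol.~19, 1998.
\end{thebibliography}

\end{document}
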